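\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\DT}{\mathcal{DT}}

\title{The critical tail exponent of Delaunay outlyingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delaunay outlyingness scores an observation by the geometric mean of the lengths of its Delaunay edges. Its original consistency theorem assumes compact support and so excludes the normal distribution. We ask how light the tails must be for the scores of an uncontaminated sample to vanish uniformly. For spherical densities on $\R^k$ with tails like $\exp(-|x|^\beta)$, we show that the largest of the $n$ scores is $(\log n)^{1/\beta-1/\beta_k+o_P(1)}$, where
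\[
\beta_2=\frac{70}{45+6\sqrt2}\approx1.309,\qquad \beta_k=\frac{3k-1}{2k}\quad(k\ge3).
\]
For $\beta>\beta_k$, which includes the normal distribution in every dimension, outliers are consistently detected. For $\beta<\beta_k$ the largest score diverges. With probability tending to one, the highest scoring observation is a vertex of the convex hull if $k=2$, and is not a vertex if $k\ge3$.
\end{abstract}

\emph{Running headline:} Tails and Delaunay outlyingness

\section{Introduction}

To use an outlyingness score, one needs to know how large it can be when there are no outliers. Heikkil\"a (2018) proposed the geometric mean of the lengths of the Delaunay edges at a point as such a score. For samples from a compact strictly convex set, he proved that the scores of the observations tend to zero uniformly, while those of finitely many points outside the set do not. The proof rests on the fact that the longest Delaunay edge of the sample tends to zero.

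We ask what happens when the distribution has tails. The longest edge need not tend to zero, and a remote observation has many edges of very different lengths. Its score depends on the proportions in which these lengths occur. We determine the proportions, and how far they can be distorted at the least typical observation. This gives the exponent of the largest score, and hence the critical rate of tail decay.

The closest earlier results concern the largest nearest neighbour distance, which is a lower bound for the largest score (Penrose, 1998; Hsing and Rootz\'en, 2005; Gupta and Iyer, 2010). For densities proportional to $\exp(-|x|^\beta)$, Gupta and Iyer show that it has order $(\log n)^{1/\beta-1}\log\log n$, so that its critical exponent is $1$. Extreme Delaunay edge lengths and degrees have been studied for homogeneous samples (Bern et al., 1991; Arkin et al., 2015; Broutin et al., 2016). Our local analysis borrows the parabolic scaling and the limiting Poisson process that Calka and Yukich (2015) use for the convex hull of a normal sample.

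Section \ref{sec:def} fixes the model, and Section \ref{sec:theory} states the results. Examples follow in Section \ref{sec:ex} and open points in Section \ref{sec:disc}. The Appendix contains all proofs.

\section{Delaunay outlyingness}\label{sec:def}

Throughout, $k\ge2$ is fixed, $q=k-1$, and $|\cdot|$ is the Euclidean norm.

\begin{definition}
Two points of a finite set $F\subset\R^k$ are adjacent in the Delaunay graph $\DT(F)$ if both lie on the boundary of an open ball disjoint from $F$. If $x$ is adjacent to exactly $y_1,\dots,y_j$, its Delaunay outlyingness, or score, is
\[
f_F(x)=\Big(\prod_{i=1}^j|x-y_i|\Big)^{1/j}.
\]
\end{definition}

\noindent
This agrees with the definition through Voronoi cells (Heikkil\"a, 2018, Lemma~3).

\begin{definition}
A probability density $e^{-\psi(|x|)}$ on $\R^k$ has tail exponent $\beta>0$ if $\psi:[0,\infty)\to\R$ is continuous, is twice continuously differentiable with $\psi'>0$ on some half-line, and
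\[
r\psi''(r)/\psi'(r)\to\beta-1\qquad\text{as }r\to\infty.
\]
\end{definition}

\noindent
The main example is $\psi(r)=ar^\beta+b$. From now on, $U_n$ is a set of $n$ independent observations from a density with tail exponent $\beta$, and
\[
M_n=\max_{x\in U_n}f_{U_n}(x).
\]
We write $\Lambda_n$ for the length of the longest edge of $\DT(U_n)$. For large $n$, let $R_n$ be the largest solution of
\[
\psi(R_n)+k\log\psi'(R_n)=\log n.
\]
This is the approximate radius of the sample: if $\beta>1$, then $\max_{x\in U_n}|x|-R_n\to_P0$, by \eqref{eq:tail} below. The abbreviation a.a.s.\ means with probability tending to one.

\section{A consistency threshold}\label{sec:theory}

For $\tau>0$ put
\[
w_\tau(\sigma)=(\tau-\sigma)_+^{q/2}\,\mathbf 1\{0\le\sigma\le\tfrac12\},\qquad
\mu(\tau)=\frac{\int\sigma w_\tau(\sigma)\,d\sigma}{\int w_\tau(\sigma)\,d\sigma}.
\]
Define
\[
\kappa=\begin{cases}\mu(1)=(25-6\sqrt2)/70,&k=2,\\ q/(3q+2),&k\ge3,\end{cases}
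\qquad\qquad\beta_k=\frac1{1-\kappa}.
\]

The heuristic behind these quantities is as follows. Measure lengths in units of $(\log n)^{1/\beta-1}$, and take an observation whose norm is exceeded by about $(\log n)^{q(1-\tau)}$ others. Its edges of length near $(\log n)^\sigma$ typically occur with frequency proportional to $w_\tau(\sigma)$. A nearby observation of almost the same norm hides half of the directions for all $\sigma$ in some interval $[a,b]$. It is present with probability about $(\log n)^{-q(\tau-a)-(b-a)}$. Two such observations can hide nearly all directions. Hiding short edges raises the score, which leads to a deterministic problem.

\begin{definition}\label{def:safe}
Let $0<v<\min\{\tau,1/2\}$. Given a finite, possibly empty, family of intervals $[a_i,b_i]\subset[0,v]$, let $J(\sigma)$ be the number of them that contain $\sigma$, and put
\[
D^-=\int_0^v(v-\sigma)\Big(1-\frac{J(\sigma)}2\Big)_+w_\tau(\sigma)\,d\sigma,\qquad
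D^+=\int_v^{1/2}(\sigma-v)w_\tau(\sigma)\,d\sigma.
\]
For $\tau\le1$, the level $v$ is safe for $\tau$ if $D^-\ge D^+$ for every family such that
\begin{equation}\label{eq:budget}
q\tau+\sum_i\big(q(\tau-a_i)+b_i-a_i\big)\le q.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:safe}
The level $\kappa$ is safe for every $\tau\in(\kappa,1]$. Moreover, some level $v\in[1/5,\kappa)$ is safe for every $\tau\in(v,4/5]$ if $k=2$, and for every $\tau\in[2/5,1]$ if $k\ge3$.
\end{lemma}

At the outermost observation nothing is hidden.

\begin{lemma}\label{lem:outer}
Let $x_n^*$ be the observation of largest norm. Its degree in $\DT(U_n)$, divided by $(\log\log n)^{(k+1)/2}$, converges in probability to a positive constant depending only on $k$. Also,
\[
f_{U_n}(x_n^*)=(\log n)^{1/\beta-1+\mu(1)+o_P(1)},\qquad
\Lambda_n=(\log n)^{1/\beta-1/2+o_P(1)}.
\]
\end{lemma}

\begin{theorem}\label{thm:rate}
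For every $k\ge2$ and $\beta>0$,
\[
\frac{\log M_n}{\log\log n}\to_P\frac1\beta-\frac1{\beta_k}.
\]
In particular, $M_n\to_P0$ if $\beta>\beta_k$, and $M_n\to_P\infty$ if $\beta<\beta_k$.
\end{theorem}

Any fixed point is eventually surrounded by the sample, so in a consistency statement the outliers have to move with $n$.

\begin{theorem}\label{thm:cons}
Let $\beta>\beta_k$, $\delta>0$ and $K<\infty$. Let $F_n$ be a nonrandom set of at most $K$ points, at mutual distances at least $\delta$, with $R_n+2\delta\le|p|\le(\log n)^K$ for all $p\in F_n$. Then a.a.s.\ $f_{U_n\cup F_n}(p)\ge\delta$ for all $p\in F_n$, while
\[
\max_{x\in U_n}f_{U_n\cup F_n}(x)\le(\log n)^{1/\beta-1/\beta_k+o_P(1)}\to_P0.
\]
\end{theorem}

The two formulas for $\beta_k$ come from two mechanisms. In the plane, the outermost observation attains the exponent of Theorem \ref{thm:rate}. For $k\ge3$ it does not, since $\mu(1)<1/4\le\kappa$. There the exponent is attained by the middle one of three close and nearly collinear observations.

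\begin{theorem}\label{thm:hull}
Let $\beta>0$. If $k=2$, then a.a.s.\ every observation with score $M_n$ is a vertex of the convex hull of $U_n$. If $k\ge3$, then a.a.s.\ no such observation is a vertex.
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{The normal distribution}

For the standard normal distribution, $\beta=2$ and $R_n=\sqrt{2\log n}+o(1)$. Theorem \ref{thm:cons} applies in every dimension, and
\[
M_n=(\log n)^{-\frac{5+3\sqrt2}{35}+o_P(1)}\quad(k=2),\qquad
M_n=(\log n)^{-\frac{k+1}{6k-2}+o_P(1)}\quad(k\ge3).
\]
For $k=3$ the largest score has exponent $-1/4$, and the score of the outermost observation has exponent $-5/18$.

\subsection{Tails between exponential and normal}

Let the density be proportional to $\exp(-|x|^\beta)$. For $\beta=3/2$ the method is consistent in every dimension, although the longest edge grows like $(\log n)^{1/6+o_P(1)}$. No smaller $\beta$ works in all dimensions.

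For $\beta=5/4$ all nearest neighbour distances tend to zero. Nevertheless, in every dimension, every fixed threshold on the score a.a.s.\ flags a genuine observation. For $k=3$ and $9/7<\beta<4/3$ this happens even though the score of the outermost observation tends to zero.

\section{Discussion}\label{sec:disc}

The critical tail exponent of Delaunay outlyingness lies strictly between that of the nearest neighbour distance, which is $1$, and that of the longest Delaunay edge, which is $2$. From dimension three on, close companions raise the largest score by removing short edges, and the observation ranked as most outlying lies inside the convex hull.

The results do not decide whether $M_n\to_P0$ when $\beta=\beta_k$. The proofs use spherical symmetry, and since the Delaunay graph is not affine invariant, they do not cover general covariance matrices. Finally, the large parameter of the analysis is $\log\log n$, so the exponents should not be used as calibrated thresholds at practical sample sizes.

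\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arkin, E. M., Fern\'andez Anta, A., Mitchell, J. S. B. and Mosteiro, M. A. (2015). Probabilistic bounds on the length of a longest edge in Delaunay graphs of random points in $d$-dimensions. \emph{Comput. Geom.} 48, 134--146.
\item Bern, M., Eppstein, D. and Yao, F. (1991). The expected extremes in a Delaunay triangulation. \emph{Internat. J. Comput. Geom. Appl.} 1, 79--91.
\item Broutin, N., Devillers, O. and Hemsley, R. (2016). Efficiently navigating a random Delaunay triangulation. \emph{Random Structures Algorithms} 49, 95--136.
\item Calka, P. and Yukich, J. E. (2015). Variance asymptotics and scaling limits for Gaussian polytopes. \emph{Probab. Theory Related Fields} 163, 259--301.
\item Gupta, B. and Iyer, S. K. (2010). Criticality of the exponential rate of decay for the largest nearest-neighbor link in random geometric graphs. \emph{Adv. Appl. Probab.} 42, 631--658.
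\item Heikkil\"a, M. (2018). Nonparametric geometric outlier detection. arXiv:1811.05169.
\item Hsing, T. and Rootz\'en, H. (2005). Extremes on trees. \emph{Ann. Probab.} 33, 413--444.
\item Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process.} Cambridge University Press.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10, 1181--1197.
\item Penrose, M. D. (1998). Extremes for the minimal spanning tree on normally distributed points. \emph{Adv. Appl. Probab.} 30, 628--639.
\end{list}

\section*{Appendix: Proofs}

All statements are for large $n$. The positive constants $c,C$ do not depend on $n$ or on the points considered. They may depend on fixed parameters, except that in an expression $C\varepsilon$ the constant does not depend on $\varepsilon$. We write $A\asymp B$ for $cB\le A\le CB$, and $\log^+=\max\{\log,0\}$.

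We use two standard facts. The total variation distance between the binomial$(n,a)$ and Poisson$(na)$ laws is at most $na^2$ (Le Cam, 1960). A Poisson process $\cP$ with intensity $\phi$ satisfies the Mecke formula
\[
\E\sum_{x\in\cP}g(x,\cP\setminus\{x\})=\int\E g(x,\cP)\,\phi(x)\,dx
\]
for measurable $g\ge0$, and likewise for sums over tuples of distinct points (Last and Penrose, 2018, Chapter 4).

\subsection*{Heights and empty balls}

The assumption on $\psi$ implies that $\psi'(r)=r^{\beta-1+o(1)}$, that $r\psi'(r)$ is eventually increasing, and that $r\psi'(r)\sim\beta\psi(r)$. Put
\[
\rho=R_n\psi'(R_n)\sim\beta\log n,\qquad L=\log\rho\sim\log\log n.
\]
\emph{From now on all points are multiplied by} $\psi'(R_n)=\rho^{1-1/\beta+o(1)}$. Scores are multiplied by the same factor, so Theorem \ref{thm:rate} becomes the statement $L^{-1}\log M_n\to_P\kappa$.

The rescaled sample has intensity $\phi(p)=\exp(\psi(R_n)-\psi(R_n|p|/\rho))$. The \emph{mass} of a set is the integral of $\phi$ over it. Define the \emph{height} $t$, the relative height $\tau$ and an annulus $S$ by
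\[
t(p)=\frac{|p|^2-\rho^2}{2\rho},\qquad\tau(p)=\frac{t(p)}{qL},\qquad S=\{-L\le t\le kL\}.
\]
Taylor's formula gives $\phi=(1+o(1))e^{-t}$ uniformly for $|t|\le CL$. For $|p|\ge\rho-CL$, the radial derivative of $\log\phi$ is at most $-\rho/(2|p|)$. Hence, for $-L\le T\le kL$, any point $x$, any $\ell>0$ and any interval $I$,
\begin{align}
\operatorname{mass}\{t\ge T\}&\asymp\rho^qe^{-T},\label{eq:tail}\\
\operatorname{mass}\{p\in S:|p-x|\le\ell,\ t(p)\in I\}&\le C\min\{\ell,\rho\}^q\int_Ie^{-t}\,dt.\label{eq:local}
\end{align}

Consider an open ball of radius $r$ whose closure omits the origin, and let $z$ be its boundary point nearest to the origin. Expanding $|p-z-rz/|z||^2<r^2$ shows that the ball is exactly
\[
B(z,\alpha)=\{p:t(p)>t(z)+\alpha|p-z|^2\},\qquad\alpha=\frac1{2\rho}\Big(1+\frac{|z|}r\Big).
\]
Call a ball \emph{admissible} if it has this form and
\[
t(z)\ge\frac q2\log^+\frac1\alpha-\sqrt L.
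\]

\begin{lemma}\label{lem:empty}
A.a.s.\ every open ball of radius at least $1$ that is disjoint from $U_n$ is admissible.
\end{lemma}

\begin{proof}
Let $B$ be an inadmissible ball of radius $r\ge1$. We find a ball $B'\subset B$ of radius $r'\in[1,\rho]$ such that the concentric ball of radius $r'-1/2$ has mass at least $ce^{\sqrt L}$.

If $B$ meets $\{t<-\sqrt L\}$, take a unit ball $B'\subset B$ on which $t\le3-\sqrt L$. Otherwise $B=B(z,\alpha)$ with $|z|\ge\rho/2$. Put $r'=\min\{r,\rho\}$ and let $B'$ be tangent to $B$ at $z$. Since $\alpha\ge1/(4r')$, we have $t(z)<\frac q2\log(4r')-\sqrt L$. In the concentric ball, the cap of depth $1/2$ facing the origin has volume at least $c(r')^{q/2}$ and heights at most $t(z)+C$. This gives the required mass.

Thus $B$ contains a ball of mass at least $ce^{\sqrt L}$ whose radius is in $\frac18\mathbb Z\cap(0,\rho]$ and whose centre is in $\frac1{8k}\mathbb Z^k$ and has norm at most $3\rho$. There are $O(\rho^{k+1})$ such balls. Each is empty with probability at most $\exp(-ce^{\sqrt L})$.
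\end{proof}

By \eqref{eq:tail}, a.a.s.\ no observation has height above $kL$. The mass of $S$ is $O(\rho^k)$, so $U_n\cap S$ can be coupled to agree a.a.s.\ with a Poisson process $\cP$ of intensity $\phi\mathbf 1_S$. We compute probabilities for $\cP$, and draw conclusions about $U_n$ on the intersection of these two events and that of Lemma \ref{lem:empty}.

Let $x,y\in S$ lie on the boundary of an admissible ball $B(z,\alpha)$ of radius $r$, and put $s=|x-y|$. We have $\alpha|x-z|^2=t(x)-t(z)\le CL$, and the same holds for $y$. Since $\alpha\ge\max\{1/(4r),1/(2\rho)\}$, it follows that
\begin{equation}\label{eq:basic}
\alpha s^2\le CL,\qquad r\ge cs^2/L,\qquad s^2\le C\rho L,\qquad t(z)\ge q\log s-2\sqrt L.
\end{equation}
In particular,
\begin{equation}\label{eq:edge}
\log s\le L\min\{\tau(x)_+,1/2\}+2\sqrt L.
\end{equation}
By Lemma \ref{lem:empty}, \eqref{eq:edge} holds for every edge of $\DT(U_n)$, the case $s\le2$ being trivial.

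\subsection*{The edges at one point}

Fix $x\in S$ with $\tau=\tau(x)\ge1/20$, and let $\hat x=x/|x|$. A ball of radius below $1$ with $x$ on its boundary is admissible. So if $x$ is an observation, every empty ball with $x$ on its boundary is admissible.

The \emph{scale} of $p$ is $\sigma(p)=L^{-1}\log^+|p-x|$. Its \emph{direction} $\theta(p)$ is the normalized projection of $p-x$ onto $\hat x^\perp$. We write $d\theta$ for the uniform probability measure on directions. Call $p\in S$ \emph{regular} if
\[
t(p)\le qL\sigma(p)+\sqrt L,
\]
and \emph{exceptional} otherwise. Regular points are at distance at least $L^{2/3}$ from $x$.

An event is \emph{overwhelming} if it fails with probability $O(\rho^{-K})$ for every $K$, uniformly in $x$. By the Mecke formula, it then holds a.a.s.\ at all the relevant $x\in\cP$ simultaneously. Summing \eqref{eq:local} over $\ell=e^j$, $j\ge0$, shows that the exceptional region has mass $O(Le^{-\sqrt L})$. Thus $\cP$ has no exceptional point with probability $1-o(1)$, and at most $L^{3/4}$ of them with overwhelming probability.

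A regular $y\in\cP$ is a \emph{candidate} if some admissible ball with $x$ and $y$ on its boundary contains no regular point of $\cP$. Every observation adjacent to $x$ is a candidate or is exceptional. The candidates are independent of the exceptional points.

Write $\ell=|p-x|$ and $\Delta=t(p)-t(x)$. If $x\in\partial B(z,\alpha)$, then
\begin{equation}\label{eq:inside}
p\in B(z,\alpha)\iff\Delta>\alpha\ell^2-2\alpha(p-x)\cdot(z-x).
\end{equation}
Suppose also that the ball is admissible and has on its boundary a regular $y$ with $\varepsilon\le\sigma(y)\le\tau-\varepsilon$, where $\varepsilon>0$ is fixed. By \eqref{eq:basic},
\[
\alpha|y-z|^2\le3\sqrt L,\qquad\alpha|x-z|^2=t(x)-q\log s+O(\sqrt L)\asymp L.
\]
Hence $|y-z|=o(s)$. Since $\hat x\cdot(y-x)=O(L)=o(s)$, we get $z-x=s(\theta(y)+o(1))$. Therefore, uniformly,
\begin{gather}
\alpha s^2\sim t(x)-q\log s\asymp L,\label{eq:shape}\\
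p\in B(z,\alpha)\iff\frac{\Delta}{\alpha s\ell}>\frac\ell s-2\,\theta(y)\cdot\frac{p-x}\ell+o(1).\label{eq:test}
\end{gather}

\begin{lemma}\label{lem:count}
There is $c_k>0$, depending only on $k$, such that the following holds with $N=c_kL^{(k+1)/2}$. For each $\varepsilon>0$, with overwhelming probability,
\[
\Big|\frac1N\sum_{y\text{ candidate}}g(\sigma(y),\theta(y))-\iint g(\sigma,\theta)w_\tau(\sigma)\,d\sigma\,d\theta\Big|\le\varepsilon.
\]
The probability bound is uniform over nonrandom measurable $g$ with $|g|\le1$.
\end{lemma}

\begin{proof}
Shell $j$ is the set of $y\in S$ with $e^j\le|y-x|<e^{j+1}$. Let $N_j$ be its contribution to the sum. Only shells with $cL^{2/3}\le e^j\le C\sqrt{\rho L}$ contain candidates.

\emph{Step 1: exponential moments.} Put $\omega_j=c_0e^j/\sqrt L$. By \eqref{eq:basic}, we can choose $c_0$ so that every admissible ball through $x$ and a point $y$ of shell $j$ has radius at least $\omega_j^2$. Note that $1\le\omega_j^2\le C\rho$. Choose an orthonormal frame with last vector $y/|y|$, put $c_1=1/(4k)$, and consider the $2^k$ boxes
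\[
\{y+u:\ \pm u_i\in[c_1\omega_j,2c_1\omega_j]\text{ for }i<k,\quad\pm u_k\in[c_1,2c_1]\}.
\]
If the ball has inner unit normal $\nu$ at $y$, it contains the box whose signs are those of $\nu$, because there $\nu\cdot u\ge c_1>|u|^2/(2\omega_j^2)$.

On the boxes $t=t(y)+O(1)$. Put $m_j(y)=\omega_j^qe^{-t(y)}$. If $t(y)\ge-\sqrt L$ and $m_j(y)\ge1$, the boxes are regular and have mass at least $cm_j(y)$. So for $t(y)\ge-\sqrt L$,
\begin{equation}\label{eq:box}
\Prob(\text{some box of $y$ contains no regular point of }\cP)\le Ce^{-cm_j(y)}.
\end{equation}
Let $Y_j$ count the $y\in\cP$ in shell $j$ with $t(y)\ge-\sqrt L$ for which this event occurs. Then $|N_j|\le Y_j$.

A grid of mesh $\omega_j$ in $\hat x^\perp$ divides the shell into $O(L^{q/2})$ columns. In one column, the points with $m_j(y)\in dm$ have mass at most $C\,dm$. If a column contributes more than $a$ to $Y_j$, then either it has more than $a$ points with $m_j\le c'a$, or a counted point has $m_j>c'a$. For small $c'$ both events have probability at most $Ce^{-ca}$, by the Poisson tail bound and by \eqref{eq:box} with the Mecke formula. The columns split into $3^q$ classes within which the contributions are independent. H\"older's inequality now gives, for each fixed $\lambda>0$ and large $n$,
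\begin{equation}\label{eq:mgf}
\E\exp(\lambda Y_j/L^{q/2})\le e^{C_0\lambda},
\end{equation}
where $C_0$ does not depend on $\lambda$.

Call shell $j$ \emph{central} if all its scales lie in $[\varepsilon,\min\{\tau,1/2\}-\varepsilon]$. By \eqref{eq:edge}, at most $3\varepsilon L$ other shells can contain candidates. Each $Y_j$ depends only on shells $j-1$, $j$ and $j+1$. By \eqref{eq:mgf} and the inequalities of H\"older and Markov, these other shells contain more than $(3C_0+1)\varepsilon L^{1+q/2}$ candidates with probability at most $e^{-\lambda\varepsilon L}$, for every fixed $\lambda$.

\emph{Step 2: a local limit.} Let $y$ lie in a central shell $j$, and put
\[
s=|x-y|,\qquad H=t(x)-qj\asymp L,\qquad\omega=s/\sqrt H,\qquad m=\omega^qe^{-t(y)}.
\]
Let $E(y)$ be the event that $y$ is a candidate when added to $\cP$. By \eqref{eq:box}, $\Prob(E(y))\le Ce^{-cm}$. For the rest of this step, $m$ stays in a compact subset of $(0,\infty)$, so $y$ is regular.

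Use coordinates $p=y+\omega\xi+h\hat x$ with $\xi\perp\hat x$. Then
\begin{equation}\label{eq:height}
t(p)=t(y)+\frac{|x|}\rho h+\frac{|p-x|^2-s^2}{2\rho},
\end{equation}
where $1\le|x|/\rho\le1+CL/\rho$ and $s^2/\rho\le\rho^{-2\varepsilon}$. On $S\cap\{|p-x|\le2s\}$ the intensity is therefore $(1+o(1))me^{-h}\,d\xi\,dh$.

For bounded $\zeta\perp\hat x$, let $B_\zeta$ be the ball through $x$ and $y$ whose inner normal at $y$ is parallel to $\nu=\hat x+2\zeta/\omega$. Explicitly,
\[
B_\zeta=\{h+2\zeta\cdot\xi>\chi(|\xi|^2+h^2/\omega^2)\},\qquad\chi=\frac{\nu\cdot(x-y)}H\to1.
\]
If $|\zeta|\le A$, then $h\ge|\xi|^2/2-CA^2$ on $B_\zeta$, and its radius is at most $\omega^2$. By \eqref{eq:height}, its heights are at least $t(y)-O(1)=q\log\omega-O(1)$, so it is admissible.

Let $E_{A,W}(y)$ be the event that some $B_\zeta$ with $|\zeta|\le A$ contains no point of $\cP$ in the window $\{|\xi|\le W,\ |h|\le W\}$. The window is regular. We claim that, uniformly,
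\begin{equation}\label{eq:approx}
\lim_{A\to\infty}\limsup_{W\to\infty}\limsup_{n\to\infty}\Prob\big(E(y)\,\triangle\,E_{A,W}(y)\big)=0.
\end{equation}
On $E_{A,W}(y)\setminus E(y)$, there is a point of $\cP$ in $\{h\ge|\xi|^2/2-CA^2\}$ outside the window. The intensity there is at most $Cme^{-h}$ by \eqref{eq:height}, so the probability of this tends to zero as $W\to\infty$.

On $E(y)\setminus E_{A,W}(y)$, take a ball $B(z,\alpha)$ witnessing $E(y)$. Let $i\le3\sqrt L$ be the integer part of $t(y)-t(z)=\alpha|y-z|^2$. By \eqref{eq:shape}, $\alpha\omega^2\to1$. The inner normal at $y$ is parallel to
\[
y/\rho+2\alpha(z-y)=(|x|/\rho)\hat x+O(\sqrt{i+1}/\omega).
\]
The ball is not a $B_\zeta$ with $|\zeta|\le A$, so $i\ge cA^2$ when $A$ is large. By \eqref{eq:height}, the ball contains the set $\{|\xi-\xi(z)|\le1,\ 2\le h-h(z)\le4\}$, and hence a cell of the grid of mesh $1/k$ in the coordinates $(\xi,h)$. Since $h(z)=-i+O(1)$ and $|\xi(z)|\le C\sqrt i$, there are $O(i^{q/2})$ possible cells. Each is regular and has mass at least $cme^i$. The probability is thus at most $\sum_{i\ge cA^2}Ci^{q/2}\exp(-cme^i)$, which proves \eqref{eq:approx}.

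For a Poisson process of intensity $me^{-h}$ in the window, consider
\[
\min_{|\zeta|\le A}\ \max_{(\xi,h)}\ (h+2\zeta\cdot\xi-|\xi|^2),
\]
where the maximum is over its points and $\max\varnothing=-\infty$. This variable has no atom at $0$, as is seen by conditioning on the $\xi$-coordinates and on the differences of the $h$-coordinates. So $\Prob(E_{A,W}(y))$ converges to the probability $G_{A,W}(m)$ that it is nonpositive. The latter decreases in $W$ and increases in $A$. By \eqref{eq:approx}, for fixed $m$ and uniformly in the other parameters,
\[
\Prob(E(y))\to G(m)=\lim_{A\to\infty}\lim_{W\to\infty}G_{A,W}(m).
\]
The function $G$ depends only on $k$. Taking $\zeta=0$ shows that $G(m)\ge\exp(-\pi^{q/2}m)$. Also $G(m)\le Ce^{-cm}$, so $0<\int_0^\infty G<\infty$.

\emph{Step 3: summation.} Let $A_q$ be the surface measure of the unit sphere of $\R^q$, with $A_1=2$. In a central shell, the volume element is $(1+o(1))A_qs^{q-1}\,ds\,d\theta\,dt$. Hence the intensity is
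\[
(1+o(1))A_qH^{q/2}\,d(\log s)\,d\theta\,dm.
\]
Put $c_k=A_qq^{q/2}\int_0^\infty G$. The Mecke formula and dominated convergence give, uniformly,
\[
\E N_j=N\int_{j/L}^{(j+1)/L}\!\int g(\sigma,\theta)w_\tau(\sigma)\,d\theta\,d\sigma+o(L^{q/2}).
\]

In the definition of $N_j$, restrict $m$ to a large compact set and replace $E(y)$ by $E_{A,W}(y)$. By \eqref{eq:box} and \eqref{eq:approx}, the expected absolute change can be made an arbitrarily small multiple of $L^{q/2}$. The modified sum has variance $O(L^{q/2})$ by the Mecke formula: disjoint windows give independent events, and the points whose windows meet a given window have bounded mass. Thus $Z_j=|N_j-\E N_j|/L^{q/2}$ tends to zero in probability, uniformly. By \eqref{eq:mgf}, $\E e^{\lambda Z_j}\to1$ uniformly for every fixed $\lambda$.

By \eqref{eq:shape} and \eqref{eq:test}, a point $p$ of an admissible ball through $x$ and a regular $y$ in shell $j$ satisfies
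\[
\Delta>\alpha s^2(\ell^2/s^2-3\ell/s).
\]
For a small constant $\delta=\delta(\varepsilon)$, it follows that $p$ is not regular if $\ell\le\delta s$, and that $p\notin S$ if $\ell\ge s/\delta$. So $N_j$ depends only on shells whose index is within a constant of $j$. H\"older's inequality over a bounded number of classes of independent variables gives $\E\exp(\lambda\sum Z_j)\le e^{o(L)}$, the sum being over central shells. Hence $\sum Z_j\le\varepsilon L$ with overwhelming probability. Together with Step 1, this proves the lemma with error $C\varepsilon$, which suffices.
\end{proof}

\subsection*{Hidden edges}

Let $F$ be a nonrandom finite set, possibly empty, of points of height at least $L^2$. For an observation $x$, let $\Gamma(x)$ be the set of observations adjacent to $x$ in $\DT(U_n\cup F)$. They are also adjacent to $x$ in $\DT(U_n)$. Let $\bar\sigma(x)$ be the average of $L^{-1}\log^+|y-x|$ over $y\in\Gamma(x)$, or $0$ if $\Gamma(x)$ is empty. If $x$ is not adjacent to a point of $F$, its score is at most $\rho^{\bar\sigma(x)}$.

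Fix $v\in(0,1/2)$ and $\eta>0$, and suppose $\tau(x)\ge\max\{v+\eta,1/20\}$. A \emph{blocker} of $x$ at level $v$ is a point $p\in\cP\setminus\{x\}$ with $\sigma(p)\le v$ and $|\Delta|\le1$. Blockers are exceptional. Each defines an interval $[a(p),b(p)]$ by
\[
a(p)=\sigma(p),\qquad b(p)=\min\{v,\ a(p)+L^{-1}\log(1/|\Delta|)\}.
\]
Let $D^\pm(x)$ be the quantities of Definition \ref{def:safe} for these intervals and $\tau=\tau(x)$.

\begin{lemma}\label{lem:block}
For each $\varepsilon>0$, the following holds a.a.s.\ for all observations $x$ with $\tau(x)\ge\max\{v+\eta,1/20\}$. If $x$ lies on the boundary of a ball $B(z_*,\alpha_*)$ disjoint from $U_n\cup F$ with $\alpha_*\le L^2\rho^{-2v}$, then
\[
\sum_{y\in\Gamma(x)}(v-\sigma(y))_+\ge N(D^-(x)-\varepsilon).
\]
\end{lemma}

\begin{proof}
Fix $x$ and condition on the exceptional points. We may assume that there are at most $L^{3/4}$ of them. Put $\delta_L=2L^{-1}\log L$. Let $\mathcal A$ be the set of $(\sigma,\theta)$ with $\varepsilon\le\sigma\le v-\varepsilon$ such that
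\begin{enumerate}
\item[(i)] $|\sigma-\sigma(p)|>\delta_L$ for every exceptional $p\in\cP$, and $|\sigma-b(p)|>\delta_L$ for every blocker $p$;
\item[(ii)] $\theta\cdot\theta(p)\le-\varepsilon$ for every blocker $p$ with $\sigma\in[a(p),b(p)]$.
\end{enumerate}
Condition (i) removes a set of scales of length $o(1)$. Condition (ii) keeps all directions if $J(\sigma)=0$, and a fraction at least $1/2-C\varepsilon$ if $J(\sigma)=1$. By Lemma \ref{lem:count}, with overwhelming probability the sum of $v-\sigma(y)$ over the candidates with $(\sigma(y),\theta(y))\in\mathcal A$ is at least $N(D^-(x)-C\varepsilon)$. It suffices to show that all these candidates belong to $\Gamma(x)$.

Let $y$ be one of them, with witnessing ball $B(z,\alpha)$. Suppose that this ball contains a point $p\in\cP\cup F$. Since $s\le\rho^{v-\varepsilon}$, we have $\alpha_*=o(L/s^2)$. As $p\notin B(z_*,\alpha_*)$, \eqref{eq:inside} gives
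\[
\Delta\le\alpha_*\ell^2+C\ell\sqrt{\alpha_*L}\le o(L)\,(\ell^2/s^2+\ell/s).
\]
Comparing with \eqref{eq:shape} and \eqref{eq:test}, we obtain
\begin{equation}\label{eq:killer}
\ell\le3s,\qquad\theta(y)\cdot\frac{p-x}\ell\ge-o(1),\qquad|\Delta|\le CL\ell/s.
\end{equation}
In particular $p\notin F$, so $p$ is exceptional. By (i), $\max\{\ell,1\}<s/L^2$. Then \eqref{eq:killer} shows that $p$ is a blocker with $a(p)<\sigma(y)$ and $b(p)\ge\sigma(y)-\delta_L$. By (i) again, $b(p)>\sigma(y)$. Finally,
\[
|\hat x\cdot(p-x)|\le|\Delta|+\ell^2/(2\rho)=o(\ell),
\]
so $(p-x)/\ell=\theta(p)+o(1)$. Now \eqref{eq:killer} contradicts (ii).
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $v\in[1/5,1/3]$, $\gamma\in(1,1.1)$ and $\eta>0$. A.a.s.\ every observation $x$ has $\tau(x)\le\gamma$, and satisfies $\bar\sigma(x)\le\gamma v+2\eta$ if $\tau(x)/\gamma\le v$ or if $v$ is safe for $\tau(x)/\gamma$.
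\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:tail}. If $\tau=\tau(x)\le\gamma v+\eta$, the second follows from \eqref{eq:edge}. So let $\tau>\gamma v+\eta$, and consider blockers at level $\gamma v$. Give each the cost
\[
Q(p)=q(\tau-a(p))+b(p)-a(p)\ge\eta.
\]
Classify their possible positions by the integer parts of $La(p)$ and $L(b(p)-a(p))$. There are $O(L^2)$ classes, and by \eqref{eq:local} the class of $p$ has mass at most $Ce^{-LQ(p)}$. With $\lambda=\gamma^{-1/2}<1$, the exponential formula for Poisson processes gives
\[
\E\exp\Big(\lambda L\sum_pQ(p)\Big)\le\exp\big(CL^2e^{-(1-\lambda)\eta L}\big)\le2.
\]
The expected number of such $x\in\cP$ with $q\tau+\sum_pQ(p)>q\gamma$ is therefore at most
\[
C\rho^q\int_0^\infty e^{-t}e^{-\lambda(q\gamma L-t)}\,dt\le C\rho^{q(1-\sqrt\gamma)}\to0.
\]
So a.a.s., for all these $x$, dividing $\tau$ and the intervals by $\gamma$ produces a family satisfying \eqref{eq:budget}. This division multiplies $D^-$ by $\gamma^{-2-q/2}$, and $D^+$ by at least that factor. If $v$ is safe for $\tau/\gamma$, we conclude that at level $\gamma v$
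\[
D^-(x)\ge D^+(x)\ge c(\eta)>0.
\]

If all $y\in\Gamma(x)$ have $\sigma(y)\le\gamma v$, there is nothing to prove. Otherwise, by \eqref{eq:basic}, the empty ball of a longer edge satisfies the hypothesis of Lemma \ref{lem:block} at level $\gamma v$. That lemma, Lemma \ref{lem:count} and the bound on the number of exceptional points give
\[
\sum_{y\in\Gamma(x)}(\gamma v-\sigma(y))_+\ge N(D^-(x)-\varepsilon),\qquad
\sum_{y\in\Gamma(x)}(\sigma(y)-\gamma v)_+\le N(D^+(x)+\varepsilon).
\]
For $\varepsilon<c(\eta)/2$, the first inequality shows that $\Gamma(x)$ has at least $c(\eta)N/2$ elements. Hence $\bar\sigma(x)-\gamma v\le4\varepsilon/c(\eta)$, which is at most $2\eta$ for small $\varepsilon$.
\end{proof}

\subsection*{Proofs of the results of Section \ref{sec:theory}}

\begin{proof}[Proof of Lemma \ref{lem:safe}]
If $q\ge2$, let $v=\kappa\in[1/4,1/3)$. If $q=1$, then $0.235<\kappa<0.236$, and we let $v$ be either $0.235$ or $\kappa$. Put $u=\tau-v$ and take a family satisfying \eqref{eq:budget}.

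Let $m$ be the length of $\{\sigma\in[0,v]:J(\sigma)\le1\}$. If $m<v$, then two of the intervals have left endpoint at most $m$, and the sum of all the lengths is at least $2(v-m)$. Thus $q\tau+2q(\tau-m)+2(v-m)\le q$, that is,
\[
2(q+1)m\ge3qu+(3q+2)v-q.
\]
It follows that $m\ge\min\{u,v\}$ if $q\ge2$. If $q=1$ and $\tau\le2/5$, then $u\le\min\{v,5v-1\}$, and it follows that $m\ge u$. Whenever $m\ge u$, monotonicity of $s(u+s)^{q/2}$ gives
\begin{align*}
D^-&\ge\frac{u^{2+q/2}}2\int_0^1s\sqrt{1+s}\,ds=\frac{2(1+\sqrt2)}{15}u^{2+q/2},\\
D^+&\le u^{2+q/2}\int_0^1s\sqrt{1-s}\,ds=\frac4{15}u^{2+q/2},
\end{align*}
so $D^-\ge\frac65D^+$. Two cases remain.

\emph{The case $q\ge2$, $u>v$.} Here $m=v$ and $1/2-v\le v$. For $0\le s\le v$ we have $(u+s)^{q/2}\ge u^{q/2-1}(u+s)$ and $(u-s)^{q/2}\le u^{q/2-1}(u-s)$. Hence
\[
\frac{D^-}{D^+}\ge\frac12\cdot\frac{\int_0^vs(u+s)\,ds}{\int_0^vs(u-s)\,ds}=\frac12\cdot\frac{3u+2v}{3u-2v},
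\]
and the factor $1/2$ can be dropped if the family is empty. If it is not empty, \eqref{eq:budget} gives $u\le(1-v)/2\le3v/2$, and the ratio is at least $13/10$. If it is empty, $u\le1-v\le3v$, and the ratio is at least $11/7$.

So for $q\ge2$ we always have $D^-\ge\frac65D^+$ at level $\kappa$. For $\tau\ge2/5$, $D^+$ is bounded away from zero. For a family contained in $[0,\kappa-\delta]$, lowering the level from $\kappa$ to $\kappa-\delta$ changes $D^\pm$ by $O(\delta)$, uniformly. This proves both claims for $k\ge3$.

\emph{The case $q=1$, $\tau\ge2/5$.} Put $\ell_i=b_i-a_i$ and $d_i=v-a_i+\ell_i$. Then
\[
\int_{a_i}^{b_i}(v-\sigma)\,d\sigma=\ell_i(d_i-\tfrac32\ell_i)\le d_i^2/6,
\]
and $\sum d_i\le(1+v-2\tau)_+$ by \eqref{eq:budget}. Using $(1-J/2)_+\ge1-J/2$ and $w_\tau\le\sqrt\tau$, we obtain
\begin{equation}\label{eq:planar}
\frac{D^--D^+}{\sqrt\tau}\ge(v-\mu(\tau))\int_0^{1/2}\Big(1-\frac\sigma\tau\Big)_+^{1/2}d\sigma-\frac{(1+v-2\tau)_+^2}{12}.
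\end{equation}
The function $\mu$ is increasing, because $w_{\tau'}/w_\tau$ increases in $\sigma$ when $\tau'>\tau$. Integration gives
\[
\mu(\tau)=\tau\Big(1-\frac35\cdot\frac{1-z^{5/2}}{1-z^{3/2}}\Big),\qquad z=\Big(1-\frac1{2\tau}\Big)_+.
\]
In particular $\mu(5/8)<0.2206$, $\mu(4/5)<0.231$ and $\mu(1)=(25-6\sqrt2)/70$.

For $\tau\in[2/5,1/2]$, the right side of \eqref{eq:planar} equals $\frac23\tau(v-\frac25\tau)-(1+v-2\tau)^2/12$. This is concave in $\tau$. At the endpoints it is at least $0.02-0.436^2/12>0$ and $0.035/3-0.236^2/12>0$. For $\tau\in[1/2,5/8]$ the integral is at least $1/3$, so the right side is at least $0.0144/3-0.236^2/12>0$. For $\tau\ge5/8$ the last term vanishes, and it suffices that $\mu(\tau)\le v$. This holds for $v=\kappa$, $\tau\le1$, and for $v=0.235$, $\tau\le4/5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outer}]
By \eqref{eq:tail}, $t(x_n^*)=qL+O_P(1)$, and for fixed $K$ the set $\{t\ge qL-K\}$ has bounded mass. By the Mecke formula, a.a.s.\ no other observation is exceptional for $x_n^*$. The observations adjacent to $x_n^*$ are then exactly its candidates. Since $\tau(x_n^*)\to_P1$, Lemma \ref{lem:count} with $g=1$ gives the degree. With $g=\min\{\sigma,1\}$ it gives $L^{-1}\log f_{U_n}(x_n^*)\to_P\mu(1)$. With $g=\mathbf 1\{\sigma\ge1/2-\varepsilon\}$, and together with \eqref{eq:edge}, it gives $L^{-1}\log\Lambda_n\to_P1/2$. Undoing the rescaling completes the proof.
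\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Apply Lemmas \ref{lem:safe} and \ref{lem:upper} with $v=\kappa$ and $F=\varnothing$. Letting $\gamma\downarrow1$ and $\eta\downarrow0$ gives $L^{-1}\log M_n\le\kappa+o_P(1)$. For $k=2$, Lemma \ref{lem:outer} gives the matching lower bound.

Let $k\ge3$ and fix $1/10<b<\tau_0<\kappa$. Choose measurably a unit vector $u_x\perp x$ for each $x$. Let $Z$ count the triples $(x,p_+,p_-)$ of points of $\cP$ such that
\[
0\le t(x)-q\tau_0L\le1,\qquad|p_\pm-(x\pm u_x)|\le1/L,\qquad\rho^{-b}\le t(x)-t(p_\pm)\le2\rho^{-b}.
\]
Given $x$, each of $p_\pm$ ranges over a set of mass of order $L^{-q}\rho^{-b-q\tau_0}$. Since $3q\tau_0+2b<(3q+2)\kappa=q$,
\[
\E Z\asymp L^{-2q}\rho^{\,q-3q\tau_0-2b}\to\infty.
\]
A triple sharing a point with $(x,p_+,p_-)$ lies within distance $5$ of $x$, in a set of mass at most $1$. So the Mecke formula gives $\operatorname{Var}Z\le C\,\E Z$, and a.a.s.\ $Z\ge\E Z/2$.

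Fix a small $\varepsilon>0$. Call a triple good if $p_\pm$ are the only other points that are exceptional for $x$, and
\begin{enumerate}
\item[(a)] at least $cN$ candidates have scale in $[b+\varepsilon,\tau_0-\varepsilon]$;
\item[(b)] at most $C\varepsilon N$ candidates have scale in $[0,\varepsilon]\cup[b-\varepsilon,b]$ or direction with $|\theta\cdot u_x|\le\varepsilon$.
\end{enumerate}
By Lemma \ref{lem:count} and the Mecke formula, $c$ and $C$ can be chosen independently of $\varepsilon$ so that the expected number of triples that are not good is $o(\E Z)$. Hence a.a.s.\ a good triple exists.

Take a good triple and a candidate $y$ with $\varepsilon\le\sigma(y)\le\tau_0-\varepsilon$. Apply \eqref{eq:test} to $p_\pm$ and any admissible ball through $x$ and $y$. The right side is $\mp2\theta(y)\cdot u_x+o(1)$. The left side is negative, with absolute value of order $\rho^{\sigma(y)-b}/L$. If $\sigma(y)\ge b+\varepsilon$, neither of $p_\pm$ is in the ball, so $y$ is adjacent to $x$. If $\sigma(y)\le b-\varepsilon$ and $|\theta(y)\cdot u_x|>\varepsilon$, one of $p_\pm$ is in the ball, so $y$ is not adjacent to $x$.

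Thus $x$ has at least $cN$ edges of length at least $\rho^b$, and at most $C\varepsilon N+2$ shorter edges. All its edges have length at least $1/2$. Therefore $L^{-1}\log f_{U_n}(x)\ge b-C\varepsilon$. Let $\varepsilon\downarrow0$ and then $b\uparrow\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
In the original units, a.a.s.\ all observations have norm at most $R_n+\delta$. Then every edge at a point of $F_n$ has length at least $\delta$, which proves the first claim.

Return to the rescaled units. Since $\beta>\beta_k>5/4$, the points of $F_n$ have height at least $\rho^{1/5}$ and distance at least $\rho^{1/5}$ from $S$. Lemmas \ref{lem:safe} and \ref{lem:upper} with $F=F_n$ give $\max_x\bar\sigma(x)\le\kappa+o_P(1)$. An observation has at most $K$ edges to $F_n$, and the logarithms of their lengths are $O(L)$. So it suffices to show that a.a.s.\ $\Gamma(x)$ has at least $cN$ elements for every observation $x$ adjacent to some $p\in F_n$.

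The empty ball $B(z_*,\alpha_*)$ of such an edge has radius at least $\ell/2$, where $\ell=|p-x|\ge\rho^{1/5}$. It is admissible, and $\alpha_*\le C/\min\{\ell,\rho\}\le C\rho^{-1/5}$. Therefore
\[
t(x)\ge\frac q2\log\min\{\ell,\rho\}-2\sqrt L,
\]
and in particular $\tau(x)\ge2/25$. By \eqref{eq:local}, the points of $S$ that satisfy this inequality for some $p\in F_n$ and have height in $[i,i+1]$ have mass at most $Ce^{i+4\sqrt L}$.

For such a point, the possible positions of blockers at level $v=1/50$ have mass at most $Ce^{qvL-i}\le Ce^{-3i/4}$. The expected number of these points with two or more blockers is thus at most
\[
C\sum_{i\ge2qL/25-1}e^{4\sqrt L-i/2}\to0.
\]
So a.a.s.\ all of them have $J\le1$, and hence $D^-(x)\ge c$. Lemma \ref{lem:block} at level $1/50$ now gives the required bound on $\Gamma(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hull}]
Take $v<\kappa$ from Lemma \ref{lem:safe}, and apply Lemma \ref{lem:upper} with $F=\varnothing$ and $\gamma v+2\eta<\kappa$. By Theorem \ref{thm:rate}, a.a.s.\ no observation covered by that lemma has score $M_n$.

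Let $k\ge3$. A vertex $x$ of the convex hull lies on the boundary of an empty ball of radius $2\rho$. This ball is admissible and has $\alpha\le1/\rho$, so $t(x)\ge qL/2-\sqrt L$. Hence $\tau(x)/\gamma\in[2/5,1]$, and the score of $x$ is not $M_n$.

Let $k=2$. Then a.a.s.\ every observation $x$ with score $M_n$ has $t(x)\ge4L/5$. If $x$ is not a vertex, another observation $p$ satisfies $x\cdot(p-x)\ge0$. Then $t(p)\ge t(x)+|p-x|^2/(2\rho)$, so $t(p)\ge4L/5$ and $|p-x|\le C\sqrt{\rho L}$. By \eqref{eq:tail} and \eqref{eq:local}, the expected number of such pairs in $\cP$ is at most
\[
C\rho^{1/5}\cdot\sqrt{\rho L}\,\rho^{-4/5}=C\sqrt L\,\rho^{-1/10}\to0.\qedhere
\]
\end{proof}

\end{document}
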